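# How Long Will Value Iteration Run? Predicting Stopping Criteria for Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) for simple stochastic games (SSGs) comes with several stopping criteria, whose costs vary widely between models. We ask whether the number of iterations can be estimated in advance, for synchronous updates in exact arithmetic. The time at which VI becomes $\varepsilon$-accurate has a *fully polynomial approximation scheme*, as does the iteration count of bounded VI on SSGs without end components. For optimistic VI, even the logarithm of the count is *PSPACE-hard* to approximate within any constant factor. This holds on Markov decision processes without end components, for every fixed $\varepsilon\le 1/4$. We prove the same inapproximability for the naive criterion with $\varepsilon$ given in binary, and for the time at which the strategy guessed by precise topological VI is first correct. For bounded VI with deflating, the problem is *EXPTIME-hard* on SSGs with a single end component, so it has no polynomial-time algorithm.

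## 1 Introduction

**Simple stochastic games** (SSGs) [6] are played on a finite graph by Maximizer, who wants to reach a goal, and Minimizer, who wants to prevent this. Their one-player case is the reachability problem for Markov decision processes (MDPs). Values of SSGs can now be approximated in polynomial time (see [1]), but the usual method in verification tools is value iteration (VI), which may take exponentially many steps.

**Stopping criteria** decide when VI has run long enough. The naive criterion waits until the iterates change little, and is unsound [11]. Bounded VI (BVI) [4, 11, 14] also iterates an upper bound, which it *deflates* in end components (ECs). Optimistic VI (OVI) [12] guesses an upper bound and tries to verify it. Azeem, Evangelidis, Křetínský, Slivinskiy and Weininger [2] extended OVI to SSGs. They also proposed precise topological VI (PTVI), which guesses strategies instead of bounds.

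The experiments of [2] show no overall winner. They suggest a rule of thumb: OVI pays off when the lower bound converges fast and the upper bound slowly. The authors leave algorithmic recommendations for future work. This leads to our question:

> *Given a game, can one estimate how many iterations each criterion will need, without performing them?*

**Our contribution.** The answer depends on the criterion, although all criteria observe the same sequence of lower bounds.

*Predictable counts.* The time at which VI actually becomes $\varepsilon$-accurate has a fully polynomial-time approximation scheme (FPTAS). So does the iteration count of BVI when there are no ECs.

*Unpredictable counts.* Without ECs, and with two small safeguards, the count of OVI lies between these two predictable numbers, up to a factor linear in the number of states and in $1/\varepsilon$. We show that it is PSPACE-hard to tell at which end it lies. The hard instances are MDPs on which the lower bound is fast and the upper bound slow, so they all meet the condition of the rule of thumb. Once an EC is present, the guesses made during deflating render BVI provably unpredictable.

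In summary, for synchronous updates in exact arithmetic and probabilities written in binary:

- We give the two approximation schemes (Section 3).
- We show that VI on an MDP can evaluate quantified Boolean formulas, with the answer visible in polynomially many bits (Section 4).
- We prove PSPACE-hardness for OVI (Section 5), and for the naive criterion and the guess of PTVI (Section 6).
- We prove EXPTIME-hardness for BVI with deflating (Section 7).

In the following table, "hard" means that the logarithm of the count is hard to approximate within any constant factor.

| Count | Models | Precision $\varepsilon$ | Result |
|---|---|---|---|
| VI is $\varepsilon$-accurate | all SSGs | in binary | FPTAS |
| BVI stops | SSGs without ECs | in binary | FPTAS |
| OVI stops | MDPs without ECs | fixed, $\le 1/4$ | PSPACE-hard |
| naive criterion stops | MDPs without ECs | in binary | PSPACE-hard |
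| guess of PTVI is first correct | MDPs without ECs | – | PSPACE-hard |
| BVI stops | SSGs with one EC | fixed, $\le 1/4$ | EXPTIME-hard |

**Related work.** The closest result is by Balaji et al. [3]. They show that deciding whether an action is optimal after a given binary number of VI steps is EXPTIME-complete. We use their theorem in Section 7. It concerns exact comparisons of numbers with exponentially many bits, and by Theorem 1 it does not in itself make iteration counts hard to estimate. Likewise, the PSPACE-hardness of reaching a state surely at an exact time [9] comes with no singly exponential gap in probability. Sections 5 and 6 need such a gap. To obtain it we adapt Kawamura's idea [13] that PSPACE needs only layered, weak feedback. Evaluating a formula while enumerating its assignments is also familiar from path checking [16].

For pivoting methods, prediction is known to be hard. Disser and Skutella [8] show this for the iteration count of the simplex method, and Fearnley and Savani [10] for the outcome of the simplex method and of policy iteration. VI differs in that its progress can be predicted, while the reaction of a stopping criterion cannot. Our predictor uses the implicit discretization of Crandall and Liggett [7], known in probabilistic form as randomizing the horizon [5]. Experimental comparisons of SSG algorithms appear in [2, 15]. We know of no earlier work on the complexity of approximating the counts above.

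## 2 Preliminaries

### 2.1 Simple stochastic games

An SSG $\mathcal G$ has a finite set $S$ of states, each owned by Maximizer or Minimizer, and a set $F$ of goal states. Every state $s$ has at least one action, and each action $a$ has a rational distribution $\delta(s,a,\cdot)$ over $S$, written in binary. An *MDP* is an SSG in which Maximizer owns every state.

The *value* $V(s)$ is the probability of reaching $F$ from $s$ under optimal play. Maximizer has a memoryless strategy that is optimal from all states [6]. Let $Z$ be the set of *sinks*, the states with no path to $F$. Put $S^?=S\setminus(F\cup Z)$ and $n=|S^?|\ge1$, and let $p$ be the least positive transition probability.

An *end component* (EC) is a nonempty set $X\subseteq S^?$, with a nonempty choice of actions at each of its states, such that these actions stay in $X$ and make it strongly connected. Thus goals and sinks never count as ECs. We write SCC for a strongly connected component of the transition graph.

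An *estimate* is a map $f:S\to\mathbb R_{\ge0}$ equal to $1$ on $F$ and to $0$ on $Z$. Write $f(s,a)=\sum_{t}\delta(s,a,t)f(t)$. Comparisons are pointwise, and $\|\cdot\|$ is the maximum norm.

### 2.2 Value iteration and its stopping criteria

For $s\in S^?$, the *Bellman operator* sets $\mathcal B(f)(s)$ to $\max_a f(s,a)$ or $\min_a f(s,a)$, according to the owner of $s$. It is monotone and nonexpansive.

Let $L_0$ be $0$ on $S^?$, and let $L_k=\mathcal B^k(L_0)$. This sequence increases to $V$. Hence $\mathcal B(f)\le f$ implies $V\le f$. The *residual* $\mathrm{res}_k=\|L_{k+1}-L_k\|$ is non-increasing. For rational $\varepsilon\in(0,1)$, define
$$T_{\rm VI}(\varepsilon)=\min\{k:\|V-L_k\|\le\varepsilon\},\qquad T_{\rm naive}(\varepsilon)=\min\{k:\mathrm{res}_k\le\varepsilon\}.$$
The sum of the entries of $L_k$ can grow by at most $n$ in total, so $T_{\rm naive}(\varepsilon)\le n/\varepsilon$.

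**Bounded VI** [14] uses the operator $\mathcal B^{\mathsf D}_L$, which acts in three steps.

1. Apply $\mathcal B$, obtaining an estimate $f$.
2. Discard the Minimizer actions that do not minimize $L(s,\cdot)$, and find the maximal ECs of what remains.
3. On each such EC $X$, cap $f$ at the largest $f(s,a)$ over Maximizer states $s\in X$ and actions $a$ that can leave $X$. The cap is $0$ if there is no such action.

Let $U_0$ be $1$ on $S^?$, and let $U_k=\mathcal B^{\mathsf D}_{L_k}(U_{k-1})$. Then $T_{\rm BVI}(\varepsilon)=\min\{k:\|U_k-L_k\|\le\varepsilon\}$. Without ECs, $\mathcal B^{\mathsf D}_L=\mathcal B$.

**Optimistic VI** [2, Algorithm 1] runs in phases $j=0,1,\dots$, with $\varepsilon_j=\varepsilon2^{-j}$. Phase $j$ advances VI to the first $k$ with $\mathrm{res}_k\le\varepsilon_j$. On $S^?$ it guesses $C_0(s)=L_k(s)+\varepsilon$, or $C_0(s)=0$ if $L_k(s)=0$. It then performs up to $\lfloor1/\varepsilon_j\rfloor$ rounds. Round $i=0,1,\dots$ stops the algorithm if $\mathcal B^{\mathsf D}_{L_k}(C_i)\le C_i$, and otherwise sets $C_{i+1}=\min(C_i,\mathcal B^{\mathsf D}_{L_k}(C_i))$. The count $T_{\rm OVI}(\varepsilon)$ is the final $k$ plus the number of rounds in all phases.

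**Precise topological VI** [2, Algorithm 2] extracts strategies from the estimates and checks them. On an MDP without ECs in which $S^?$ is one SCC, the guess made from $L_k$ is correct exactly when, at every $s\in S^?$, each action maximizing $L_k(s,\cdot)$ also maximizes $V(s,\cdot)$. Let $T_{\rm guess}$ be the least such $k$.

**Definition 1 (Gap problem).** Let $T$ be one of these counts and $r\ge2$ an integer. The input of $\mathrm{Gap}_r(T)$ is a game and a binary integer $H\ge2$ such that $T\le H$ or $T>H^r$. The task is to decide which holds.

An algorithm approximating $\log T$ within a constant factor solves $\mathrm{Gap}_r(T)$ for all large $r$.

## 3 Predicting convergence

We use the following result, which builds on a preprint of OpenAI that settled the turn-based case.

**Fact 1** ([1, Theorem 1.1(3)]). *Given an SSG and $b$ in unary, all values can be approximated within $2^{-b}$ in deterministic polynomial time.*

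For MDPs, linear programming suffices. None of our hardness results depends on Fact 1.

The idea is to replace the deadline $k$ by a random deadline that a small game can keep track of. For an estimate $f_0$ with values in $[0,1]$ and for $\pi\in(0,1)$, define
$$W_0=f_0,\qquad W_j=\pi W_{j-1}+(1-\pi)\,\mathcal B(W_j). \tag{1}$$
Then $W_M$ is read off the values of an SSG made of $M$ stacked copies of $\mathcal G$. Up to an exponentially small error, it lies between two iterates whose indices are relatively close. This is enough for a binary search.

> **Algorithm 1.** Predicting $T=T_{\rm VI}(\varepsilon)$ or $T=T_{\rm BVI}(\varepsilon)$, with rational accuracy $\alpha\in(0,1/2]$.
>
> 1. Set $\xi=\varepsilon p^n/8$ and $M=\lceil16\alpha^{-2}\rceil\cdot\lceil\log_2(1/\xi)\rceil$.
> 2. Set $k^-=\lceil(M+n)/\alpha\rceil$ and $k^+=n\lceil p^{-n}/\varepsilon\rceil$.
> 3. Perform $k^-$ iterations. If $T\le k^-$, return $T$.
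> 4. While $k^+>k^-+1$:
>    - Set $k=\lfloor(k^-+k^+)/2\rfloor$ and $\pi=M/((1+2\alpha)k)$.
>    - Let $\underline W$ approximate $W_M$ for $f_0=L_0$, within $\xi$.
>    - Let $\overline W$ approximate $V$ (for VI), or $W_M$ for $f_0=U_0$ (for BVI), within $\xi$.
>    - If $\max_s(\overline W-\underline W)(s)>\varepsilon+4\xi$, set $k^-=k$. Otherwise set $k^+=k$.
> 5. Return $k^+$.

**Theorem 1.** *Let $T$ be $T_{\rm VI}(\varepsilon)$ on any SSG, or $T_{\rm BVI}(\varepsilon)$ on an SSG without ECs. Algorithm 1 returns $\hat T$ with $\hat T\le T\le(1+4\alpha)\hat T$. Its running time is polynomial in $1/\alpha$ and in the bit length of the input.*

The proof is in Appendix A. The predictor itself solves games, so it is not a shortcut to the value. It shows that the hardness results below come from the stopping criteria rather than from the speed of convergence.

## 4 Computing with value iteration

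A *network* consists of a finite set of nodes, a rational vector $x_1$ with entries in $[0,1]$, and for each node a nonempty list of rational distributions over the nodes, called its *rows*. It evolves by
$$x_{k+1}(v)=\min_{P\text{ a row of }v}\ \sum_uP(u)\,x_k(u).$$

A network may oscillate, whereas $L_k$ only increases. We therefore superimpose the network on a steady drift. This plays the role of the passage from synchronized to ordinary reachability in [3, Theorem 3].

Fix rationals $c\in(0,1)$ and $\lambda\in(0,1/2]$, and let $q=1-\lambda$. The *embedding* of the network is an MDP whose states are the nodes, a goal $\mathsf f$ and a sink $\mathsf z$. To *settle* means to move to $\mathsf f$ with probability $c$ and to $\mathsf z$ otherwise. A node $v$ has these actions:

- for each row $P$, an action that follows $P$ with probability $q$ and otherwise settles;
- a *start action* that moves to $\mathsf f$ with probability $c\,(1-q(q+\lambda x_1(v)))$ and otherwise to $\mathsf z$.

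The embedding has no ECs. Whenever we use it, we write $E_k=1-L_k/c$.

**Lemma 1.** *For every node $v$ and every $k\ge1$, we have $V(v)=c$ and*
$$E_k(v)=q^k\,\big(q+\lambda x_k(v)\big).$$

If $0$ encodes "true", then the minimum acts as a disjunction and averaging acts as a conjunction. However, averaging weakens the signal, which may become doubly exponentially small over a long run. We avoid this by arranging the variables in levels, so that each conjunction reads at most one variable of its own level. The row puts almost all its mass on that variable. The other variables carry much stronger signals and can be read with tiny probabilities.

Recall that deciding the truth of a quantified Boolean formula (QBF) with a matrix in disjunctive normal form is PSPACE-complete [18].

**Theorem 2.** *Given such a QBF $\psi$ with $m\ge1$ variables and a binary integer $R\ge2$, one can construct in polynomial time a network with values in $[0,1/4]$, a node $o$ and a rational $\gamma\in(0,1/4]$ such that, for $K=2^{m+1}$:*

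1. *if $\psi$ is true, then $x_k(o)=0$ for all $k\ge K$;*
2. *if $\psi$ is false, then $x_k(o)\ge\gamma$ for all $1\le k\le R$.*

*The network has $O(m)$ nodes, its SCCs have at most two nodes, and $\log(1/\gamma)=O(m\log(mR))$.*

Both proofs are in Appendix B.

## 5 Optimistic value iteration

We first record what can be predicted about OVI. Call OVI *safeguarded* if it performs at least $n$ steps of VI before its first guess and caps its guesses at $1$.

**Proposition 1.** *On SSGs without ECs, safeguarded OVI satisfies*
$$T_{\rm VI}(\varepsilon)\ \le\ T_{\rm OVI}(\varepsilon)\ \le\ \frac{8(n+2)}{\varepsilon}\,T_{\rm BVI}(\varepsilon/4).$$

Both ends are predictable by Theorem 1. The next example shows why the position between them is delicate.

*Example 1.* Let $t_0$ move surely to $t_1$. Among its actions, let $t_1$ have one that loops with probability $1-\mu$ and otherwise moves to a sink. This action does not affect $L_k$, and $L_k(t_0)=L_{k-1}(t_1)$.

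Suppose the guesses at both states lie in $(0,1)$. Then the guess violates the check at $t_0$ by $d=L_k(t_1)-L_{k-1}(t_1)$. Because of the loop, a round lowers the guess at $t_1$ by at most $\mu$. So verification takes at least $d/\mu$ rounds. If the lower bound at $t_1$ happened to pause in the last step, however, the check at $t_0$ passes at once. △

We let a QBF decide whether such pauses occur.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1/4]$ and an integer $r\ge2$. With or without safeguards, $\mathrm{Gap}_r(T_{\rm OVI}(\varepsilon))$ is PSPACE-hard on MDPs without ECs. This holds even if there are $O(\log^2H)$ states, all SCCs have at most two states, and*
$$T_{\rm VI}(\varepsilon)\le H,\qquad H^r<T_{\rm BVI}(\varepsilon)\le T_{\rm BVI}(\varepsilon/4)=O(H^r\log^2H).$$

Thus it is hard to tell whether OVI is far faster than BVI or saves at most a polylogarithmic factor. The lower bound in the slow case does not depend on the precisions $\varepsilon_j$ or on the number of rounds per phase, so tuning these parameters does not remove it. The proofs are in Appendix C.

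## 6 The naive criterion and guessed strategies

The naive criterion reacts to the size of an oscillation. The guess of PTVI reacts to the order of two nearly equal numbers. Theorem 2 lets a QBF control either.

**Theorem 4.** *For every integer $r\ge2$, the following problems are PSPACE-hard on MDPs without ECs:*

1. *$\mathrm{Gap}_r(T_{\rm naive}(\varepsilon))$, where $\varepsilon$ is part of the input and written in binary;*
2. *$\mathrm{Gap}_r(T_{\rm guess})$, where $S^?$ is a single SCC.*

The proof is in Appendix D. In the first item $\varepsilon$ cannot be fixed, since the at most $n/\varepsilon$ iterations could then simply be performed.

## 7 Bounded value iteration with deflating

Azeem et al. [2, Appendix A] point out that BVI can behave non-monotonically, because it chooses the ECs to deflate afresh from each $L_k$. This choice is an exact comparison, and a single deflation can save exponentially many iterations. So the last bits of the lower bound can determine the order of magnitude of the running time.

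**Theorem 5.** *Fix a rational $\varepsilon\in(0,1/4]$ and an integer $r\ge2$. Then $\mathrm{Gap}_r(T_{\rm BVI}(\varepsilon))$ is EXPTIME-complete. Hardness holds for SSGs with one Minimizer state and one EC, which has two states. In particular, no polynomial-time algorithm approximates $\log T_{\rm BVI}(\varepsilon)$ within a constant factor.*

The proof is in Appendix E. Together with Theorem 1, it shows that one EC separates an FPTAS from provable intractability.

## 8 Conclusion

The convergence time of VI can be predicted almost exactly, and so can the running time of BVI without ECs. For the other criteria studied here, even the number of digits of the count is hard to estimate. Unless P = PSPACE, no polynomial-time rule, whether designed by hand or learned from model features, can always tell if optimism will pay off.

These are worst-case statements. Our instances use exponentially small probabilities, and we assume exact arithmetic and synchronous updates. We have not treated Gauß-Seidel updates, the optional refinements of OVI in [2, Section 3], or widest-path upper bounds [17]. We also leave open whether the problem in Theorem 3 belongs to PSPACE.

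## Appendix A. Proof of Theorem 1

Let $g_k=V-L_k$ for VI and $g_k=U_k-L_k$ for BVI. Put $e_k=\|g_k\|$, which is non-increasing. Lemma 2 shows that $e_k$ cannot linger at the threshold $\varepsilon$. Lemma 3 lets us estimate $e_k$ up to a small shift in time.

**Lemma 2.** *In both cases of Theorem 1, $e_{k+n}\le(1-p^n)\,e_k$.*

*Proof.* For BVI, let $X=S^?$ and keep all actions. For VI, let $X=\{s\in S^?:V(s)>0\}$ and restrict Maximizer to an optimal memoryless strategy $\sigma$. In both cases $X$ contains no EC. For VI this is because Minimizer could otherwise stay in it forever against $\sigma$, although its states have positive value.

The function $g_k$ vanishes outside $X$. On $X$ it satisfies $g_{k+1}(s)\le\max_a\sum_t\delta(s,a,t)g_k(t)$, with $a$ ranging over the retained actions. At Maximizer states in the VI case, this uses $V(s)=V(s,\sigma(s))$.

Since $X$ has no EC, every nonempty subset of $X$ contains a state all of whose actions can leave that subset. Hence we can list $X$ as $s_1,s_2,\dots$ so that each action of $s_i$ has a successor outside $X$ or among $s_1,\dots,s_{i-1}$. Induction on $i$ gives $g_{k+j}(s_i)\le(1-p^i)e_k$ for all $j\ge i$. ∎

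Consider independent trials, each a *tick* with probability $\pi$ and a *step* otherwise. Let $N_j$ be the number of steps before the $j$-th tick, with $N_0=0$.

**Lemma 3.** *If $f_k=\mathcal B^k(f_0)$ is non-decreasing, then the solution of (1) satisfies*
$$f_k-\Pr[N_j<k]\ \le\ W_j\ \le\ f_k+\Pr[N_j\ge k]\qquad\text{for all }j,k\ge0.$$
*If $f_k$ is non-increasing, the same holds with the two probabilities exchanged.*

*Proof.* We treat the first case, as the second is symmetric. Equation (1) defines $W_j$ as the fixpoint of a contraction. By induction on $j$, this contraction preserves $\{W:f_0\le W\le1\}$. So $f_0\le W_j\le 1$.

Let $\Delta(f,f')=\max(0,\max_s(f-f')(s))$. This function is convex in each argument, and $\Delta(\mathcal Bf,\mathcal Bf')\le\Delta(f,f')$. Therefore both $a_{j,k}=\Delta(W_j,f_k)$ and $a_{j,k}=\Delta(f_k,W_j)$ satisfy
$$a_{j,k}\le\pi\,a_{j-1,k}+(1-\pi)\,a_{j,k-1}\qquad(j,k\ge1).$$
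The two probabilities satisfy this recursion with equality. On the boundary we have $\Delta(W_0,f_k)=0$ and $\Delta(f_0,W_j)=0$, and all other terms are at most $1$. Induction on $j+k$ finishes the proof. ∎

*Proof of Theorem 1.* **Correctness.** Consider one pass through the loop. We have $\alpha k\ge M+n$. Let $k'=\lceil(1+3\alpha)k\rceil$.

If $N_M<k$, then the first $k+M-1\le(1+\alpha)k$ trials contain at least $M$ ticks, while at most $(1-\alpha/2)M$ are expected. If $N_M\ge k'$, then the first $k'$ trials contain fewer than $M$ ticks, while at least $(1+\alpha/2)M$ are expected. By the Chernoff bounds, each event has probability at most $\exp(-\alpha^2M/16)\le\xi$. Lemma 3 now gives
$$e_{k'}-4\xi\ \le\ \max_s(\overline W-\underline W)(s)\ \le\ e_k+4\xi .$$

If the algorithm sets $k^-=k$, then $e_k>\varepsilon$, so $T>k$. Otherwise $e_{k'}\le\varepsilon(1+p^n)$, and Lemma 2 gives $T\le k'+n\le(1+4\alpha)k$.

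Thus the loop preserves $k^-<T\le(1+4\alpha)k^+$. Initially $k^-<T\le k^+$, by Line 3 and Lemma 2. At the end $k^+=k^-+1$, so $k^+\le T\le(1+4\alpha)k^+$.

**Running time.** The loop runs polynomially often, and Line 3 performs polynomially many iterations. To compute $W_M$, use an SSG with states $(s,j)$ for $0\le j\le M$.

- Copies of goals and sinks remain goals and sinks.
- For $s\in S^?$, the state $(s,0)$ is a goal if $f_0(s)=1$ and a sink if $f_0(s)=0$.
- For $j\ge1$, the state $(s,j)$ moves to $(s,j-1)$ with probability $\pi$. Otherwise it moves to an auxiliary state, where the owner of $s$ chooses an action $a$ leading to $(t,j)$ with probability $\delta(s,a,t)$.

The Bellman equations of this game reduce to (1), which has a unique solution. The game has polynomial size, so Fact 1 applies. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

On the nodes we have $E_0=1$ and
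$$E_{k+1}(v)=\min\Big(q\,(q+\lambda x_1(v)),\ \ q\min_P\sum_uP(u)E_k(u)\Big).$$
The first term lies in $[q^2,q]$. For $k=0$ the second term is $q$, which gives the formula for $E_1$. For $k\ge1$ the second term is, by induction, $q^{k+1}(q+\lambda x_{k+1}(v))\le q^2$, so it is the minimum. Letting $k\to\infty$ gives $V(v)=c$. ∎

### B.2 Proof of Theorem 2

A *cascade* is a finite set of Boolean variables, each with an integer level $\ell(v)\ge1$ and a value at time $1$. All variables are updated simultaneously. The next value $v'$ of $v$ is a disjunction of conjunctions of unnegated variables. Each conjunction contains at most one variable of level $\ell(v)$, and otherwise only variables of smaller level.

We first simulate cascades by networks, and then evaluate a QBF by a cascade.

**Lemma 4.** *Given a cascade with $\nu$ variables and polynomially bounded levels, and a rational $\rho\in(0,1/4]$, let $\omega=\rho/(\nu+1)$. One can construct in polynomial time a network in which, for every variable $v$ and every $k\ge1$,*
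$$x_k(v)=\begin{cases}0&\text{if $v$ is true at time }k,\\(1-\rho)^{k-1}\omega^{\ell(v)}&\text{otherwise.}\end{cases}$$

*Proof.* Add a variable $\bot$ of level $1$ that is initially false and has update $\bot'=\bot$. Add the conjunction $\{\bot\}$ to every update. This does not change the run.

The nodes are the variables and a node $\mathbf 0$ that loops and has value $0$. Define $x_1$ by the displayed formula. Each conjunction $I$ in the update of $v$ yields a row. It puts mass $(1-\rho)\omega^{\ell(v)-\ell(u)}$ on each $u\in I$ and the rest on $\mathbf 0$. This is a distribution, since the mass on $I$ is at most $(1-\rho)+(\nu+1)\omega=1$.

By induction, at time $k$ this row evaluates to $(1-\rho)^k\omega^{\ell(v)}$ times the number of false variables in $I$. The least such number is $0$ if some conjunction is true. Otherwise it is $1$, because of $\{\bot\}$. ∎

*Proof of Theorem 2.* Write $\psi=Q_mX_m\cdots Q_1X_1\,\varphi$ and $\psi_i=Q_iX_i\cdots Q_1X_1\,\varphi$, with $\psi_0=\varphi$.

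**Counter.** Take variables $X_i$ and $\bar X_i$ of level $i$, initially false and true respectively, with
$$X_i'=\Big(\bar X_i\wedge\bigwedge_{j<i}X_j\Big)\vee\bigvee_{j<i}(X_i\wedge\bar X_j),\qquad \bar X_i'=\Big(X_i\wedge\bigwedge_{j<i}X_j\Big)\vee\bigvee_{j<i}(\bar X_i\wedge\bar X_j).$$
At time $k$, the word $X_m\cdots X_1$ is $k-1$ modulo $2^m$ in binary, and $\bar X_i=\neg X_i$.

**Registers.** Take variables $Y_i$ of level $m+i$, initially false. Let $\Phi_0$ be $\varphi$ with $\bar X_j$ in place of $\neg X_j$. Let $\Phi_i=Y_i\vee\Phi_{i-1}$ if $Q_i=\exists$, and $\Phi_i=Y_i\wedge\Phi_{i-1}$ otherwise. In disjunctive normal form, $\Phi_i$ has at most $i$ more conjunctions than $\varphi$. Set
$$Y_i'=(\bar X_i\wedge\Phi_{i-1})\vee(X_i\wedge Y_i).$$

We claim that whenever $X_1,\dots,X_i$ are all true, $\Phi_i$ equals $\psi_i(X_{i+1},\dots,X_m)$. This is clear for $i=0$. For $i\ge1$, consider such a time. Exactly $2^{i-1}$ steps earlier the counter was the same, except that $X_i$ was false. By induction, $Y_i$ then received $\psi_{i-1}(0,X_{i+1},\dots,X_m)$. It has kept this value, because $X_i$ has been true since. Again by induction, $\Phi_{i-1}$ now equals $\psi_{i-1}(1,X_{i+1},\dots,X_m)$. This proves the claim.

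**Output.** Take $o$ of level $2m+1$, initially false, with
$$o'=o\vee(X_1\wedge\dots\wedge X_m\wedge\Phi_m).$$
If $\psi$ is true, then $o$ is true from time $2^m+1\le K$ on. Otherwise it is never true.

Apply Lemma 4 with $\rho=1/(2R)$, and let $\gamma=\omega^{2m+1}/2$. Both items follow, since $(1-\rho)^{k-1}\ge1/2$ for $k\le R$. All values are at most $\omega\le1/4$. The only SCCs with more than one node are the pairs $\{X_i,\bar X_i\}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 1

If OVI stops, then $V\le C_i\le C_0\le L_k+\varepsilon$. This gives the lower bound.

For the upper bound, let $\tau=T_{\rm BVI}(\varepsilon/4)\ge1$. Consider the first phase $j$ with $\varepsilon_j\le\varepsilon/(4\tau)$, if it is reached. Then $1/\varepsilon_j<8\tau/\varepsilon$, and the phase guesses from some $L_k$ with $n\le k\le n/\varepsilon_j$. Since residuals do not increase,
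$$U_\tau\le L_{k+\tau}+\varepsilon/4\le L_k+\tau\varepsilon_j+\varepsilon/4\le L_k+\varepsilon/2 .$$

The cap gives $C_0\le U_0$, and hence $C_i\le U_i$ for all $i$. So $\mathcal B(C_{\tau-1})\le U_\tau\le C_0$ wherever $L_k>0$.

The support of $\mathcal B(f)$ depends only on that of $f$, so the support of $L_k$ is constant for $k\ge n$. The guess $C_0$ has the same support. Thus $\mathcal B(C_{\tau-1})\le\mathcal B(C_0)=0$ wherever $L_k=0$.

We conclude that $\mathcal B(C_{\tau-1})\le C_0$ everywhere. Now $C_{\tau-1}=\min(C_0,\mathcal B(C_0),\dots,\mathcal B(C_{\tau-2}))$, and the $\mathcal B(C_i)$ are non-increasing. Hence $\mathcal B(C_{\tau-1})\le C_{\tau-1}$, and the phase succeeds within $\tau\le\lfloor1/\varepsilon_j\rfloor$ rounds. The total count is at most $(n+2)/\varepsilon_j$. ∎

### C.2 Proof of Theorem 3

We build an MDP on which OVI is fast if $\psi$ is false and slow if $\psi$ is true. This suffices because PSPACE is closed under complement. A *clock* makes OVI guess at an even time after the formula has been evaluated. A *detector* then behaves as in Example 1.

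**Construction.** By adding dummy variables, assume that $m$ is large. Put $H=\lceil16K/\varepsilon\rceil$ and $R=H^r$, and take the network of Theorem 2. Add nodes $b$ and $b'$ that copy each other, with $x_1(b)=1$ and $x_1(b')=0$. Embed the result with
$$\lambda=\frac1{2R},\qquad c=\frac{\varepsilon\gamma}2 .$$
Let $\theta=q/(q+\lambda\gamma)$, so that $q\le\theta\le1-\lambda\gamma$. Let $\eta=1/(4K)$, and let $D$ be the least integer with $2^{-D}<c\lambda\gamma/2$. Add the following states.

- *Detector.* Each of $t_1,\dots,t_D$ has three actions. The first moves to $b$ with probability $q$ and otherwise settles. The second moves to $o$ with probability $\theta$ and otherwise settles. The third, *wait*, stays in $t_i$ with probability $q$ and otherwise moves to $t_{i+1}$, where $t_{D+1}=\mathsf z$. A further state $t_0$ moves surely to $t_1$.
- *Clock.* The state $g$ moves to $\mathsf f$ with probability $\eta$ and otherwise to $g'$. The state $g'$ moves surely to $g$.

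The construction takes polynomial time. The MDP has no ECs, and its SCCs have at most two states. Both $D$ and $n$ are $O(m^2)=O(\log^2H)$, so $n\le K$ for large $m$.

**The lower bounds.** By induction, $L_k$ takes the same value on $t_1,\dots,t_D$, and waiting never improves it. Hence
$$E_{k+1}(t_1)=\min\big(qE_k(b),\ \theta E_k(o)\big),\qquad L_{k+1}(t_0)=L_k(t_1). \tag{2}$$
For $k\ge1$, Lemma 1 gives $E_k(b)=q^k$ if $k$ is odd and $E_k(b)=q^{k+1}$ if $k$ is even.

Outside the clock, the states of $S^?$ have value at most $c$, and $L_1\le2c\lambda$ there. These states cannot reach the clock. By nonexpansiveness, all their later increments are also at most $2c\lambda=\varepsilon\lambda\gamma\le\varepsilon\eta$.

The clock has value $1$, with
$$1-L_k(g)=(1-\eta)^{\lceil k/2\rceil},\qquad 1-L_k(g')=(1-\eta)^{\lfloor k/2\rfloor}.$$
Its residual is $\eta(1-\eta)^{\lfloor k/2\rfloor}$. Let $k^*$ be the least $k$ with $(1-\eta)^{\lfloor k/2\rfloor}\le\varepsilon$. Then $k^*$ is even, $6K\le k^*\le8K/\varepsilon$, and $T_{\rm VI}(\varepsilon)=k^*\le H$.

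As $4K$ is a power of two, some phase has $\varepsilon_j=\varepsilon\eta$. If it is reached, it guesses from $L_{k^*}$.

**If $\psi$ is false, OVI is fast.** For $1\le k\le R$ we have $\theta E_k(o)\ge q^{k+1}\ge qE_k(b)$. Since $E_{k^*-2}(b)=E_{k^*-1}(b)$, equation (2) gives $L_{k^*}(t_1)=L_{k^*-1}(t_1)=L_{k^*}(t_0)$.

We show that the guess from $L=L_{k^*}$ passes in its first round. We have $L>0$ on $S^?$. Let $\mathrm{out}(s,a)$ be the probability that action $a$ leaves $S^?$. The condition $C_0(s,a)\le C_0(s)$ reads
$$L(s,a)-L(s)\le\varepsilon\cdot\mathrm{out}(s,a).$$

- For actions of nodes, and for the first two actions of $t_1,\dots,t_D$, we have $\mathrm{out}\ge\lambda\gamma$. The left side is at most $\varepsilon\lambda\gamma$.
- For waiting, the left side is at most $0$.
- At $t_0$ and at $g'$, the left side is $0$.
- At $g$, the left side is $\eta(1-\eta)^{k^*/2}\le\varepsilon\eta$, and $\mathrm{out}=\eta$.

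Capping the guess changes it only on the clock, where it becomes $1$ and still passes. So OVI stops in this phase at the latest, and $T_{\rm OVI}(\varepsilon)\le k^*+2/(\varepsilon\eta)\le H$.

**If $\psi$ is true, OVI is slow.** We show that no guess from an $L_k$ with $k\le R$ passes in rounds $0,\dots,R$. This implies $T_{\rm OVI}(\varepsilon)>R=H^r$.

If $k\le K+1$, then $V(g')-L_k(g')\ge3/4>\varepsilon$. The guess is below the value at $g'$, so it never passes.

Now let $K+2\le k\le R$. For $j\ge K+1$, equation (2) gives $E_j(t_1)=\theta q^j$ if $j$ is even and $E_j(t_1)=q^{j+1}$ if $j$ is odd. In both cases $E_j(t_1)-E_{j+1}(t_1)\ge\lambda\gamma q^{j+1}$. Since $q^k\ge1/2$,
$$C_0(t_1)-C_0(t_0)=L_k(t_1)-L_{k-1}(t_1)\ge c\lambda\gamma/2>2^{-D}.$$

Let $A_i$ be binomial with parameters $i$ and $\lambda$. Using the waiting actions, induction on $i$ gives
$$C_i(t_l)\ge C_0(t_1)\cdot\Pr[A_i\le D-l]\qquad(1\le l\le D+1).$$
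For $i\le R$ we have $\Pr[A_i\ge D]\le(i\lambda)^D\le2^{-D}$. As $C_0(t_1)\le1$, it follows that
$$\mathcal B(C_i)(t_0)=C_i(t_1)\ge C_0(t_1)-2^{-D}>C_0(t_0)\ge C_i(t_0).$$
So the check fails at $t_0$.

**BVI in both cases.** The same induction gives $U_i(t_1)\ge1-2^{-D}\ge3/4$ for $i\le R$, whereas $L_i(t_1)\le c<1/4$. Hence $T_{\rm BVI}(\varepsilon)>R$.

Conversely, $U_k-L_k$ is at most the largest probability of still being in $S^?$ after $k$ steps. Under any strategy, a play spends in expectation at most $D/\lambda$ steps waiting, $1/\lambda$ steps in the network and two further steps in the detector. From the clock it is absorbed in at most $2/\eta$ expected steps. So the expected time to absorption is at most $2R(D+2)$. Markov's inequality gives $T_{\rm BVI}(\varepsilon/4)\le\lceil8R(D+2)/\varepsilon\rceil=O(H^r\log^2H)$. ∎

## Appendix D. Proof of Theorem 4

For both items, let $H=K+1$ and $R=H^r$, and start from the network of Theorem 2.

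**The naive criterion.** Add a looping node $\mathbf 1$ of value $1$, and nodes $b_0$ and $b_1$ with $x_1(b_i)=i$. Each $b_i$ has two rows. One copies $b_{1-i}$, and the other averages $\mathbf 1$ and $o$ with equal weights.

At time $k$, one of $b_0,b_1$ has value $0$ and the other has value $h_k$, where
$$h_1=1,\qquad h_{k+1}=\min\big(h_k,\ (1+x_k(o))/2\big)\ge1/2 .$$
They swap roles at every step.

Embed with $c=1/2$ and $\lambda=\gamma/(8R)$, and let $\varepsilon=c\lambda(q+1/2)$. For $k\ge1$, Lemma 1 gives
$$L_{k+1}(v)-L_k(v)=c\lambda q^k\big(q+x_k(v)-q\,x_{k+1}(v)\big).$$
The bracket equals $q+h_k$ at the node that drops from $h_k$ to $0$, and it is at most $q+1/2$ elsewhere. Thus $\mathrm{res}_k=c\lambda q^k(q+h_k)$.

If $\psi$ is true, then $h_{K+1}=1/2$, so $T_{\rm naive}(\varepsilon)\le H$. If $\psi$ is false, then $h_R\ge(1+\gamma)/2$, and
$$q^R(q+h_R)\ge q+h_R-2R\lambda>q+1/2 .$$
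So $\mathrm{res}_R>\varepsilon$. Since residuals do not increase, $T_{\rm naive}(\varepsilon)>R$.

**The guessed strategy.** Add instead a looping node $o^*$ of value $\gamma/2$. Embed with $c=1/2$ and $\lambda=1/(2R)$. Add a state $t$ with two actions. The *good* action moves surely to $o$. The *bad* action moves to $\mathsf z$ with probability $\lambda\gamma/4$ and otherwise to $o^*$.

To make $S^?$ one SCC, add for each ordered pair $(s,s')$ of its states an action that moves from $s$ to $s'$ with probability $\lambda/2$ and otherwise to $\mathsf z$. These actions are worth at most $c\lambda/2$, whereas $L_1\ge c\lambda$ on the nodes. So they change neither $L_k$ nor $V$, and they are not maximizing for any $k\ge1$.

The optimal actions are exactly the row actions and the good action. For $k\ge2$ no start action maximizes $L_k(v,\cdot)$, since $E_{k+1}(v)\le q^3<q^2$.

If $\psi$ is true, then $L_K(o)>L_K(o^*)$. Only the good action is then maximizing at $t$, so $T_{\rm guess}\le K\le H$.

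If $\psi$ is false, then for $1\le k\le R$,
$$L_k(t,\text{bad})-L_k(t,\text{good})\ge c\,\big(\lambda q^k\gamma/2-\lambda\gamma/4\big)\ge0 .$$
At $k=0$ all actions of $t$ tie. So the bad action is maximizing for all $k\le R$, and $T_{\rm guess}>R$. ∎

## Appendix E. Proof of Theorem 5

For membership, perform $H$ iterations exactly. Each adds polynomially many bits to a common denominator, so this takes exponential time.

For hardness we use the following result.

**Fact 2** ([3, Theorems 3–5 and 7, Proposition 6]). *Given an MDP with a goal, a state $s$, an action $a$ and a binary horizon $h$, it is EXPTIME-hard to decide whether $a$ is an optimal first action at $s$ for reaching the goal within $h$ steps.*

We may assume that the goal is absorbing and differs from $s$. We may also assume $(3/4)^h\le\varepsilon$, since instances with bounded horizon can be solved directly. We first build two states whose lower bounds tie at one late time exactly on positive instances. We then let this tie trigger a deflation.

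**A single tie.** View the given MDP as a network whose rows are the actions, with $x_1=0$ on the goal and $x_1=1$ elsewhere. Then $1-x_{k+1}$ is the vector of optimal $k$-step probabilities. Add a node $s_a$ with the single row $\delta(s,a,\cdot)$ and $x_1(s_a)=1$. We always have $x_k(s_a)\ge x_k(s)$. Equality holds at $k=h+1$ exactly if the instance is positive.

Next take the counter of Appendix B.2 with $2^m>h$. Add a variable $A$ of level $m+1$, initially true, with $A'=\bigvee_j(A\wedge\bar X_j)$. It is true until the counter first overflows, and false afterwards. Add a variable $\kappa$ of level $m+2$, initially false, whose update is the conjunction of $A$ and the literals spelling $h-1$. Then $\kappa$ is true only at time $h+1$. Lemma 4 with $\rho=1/4$ gives a network in which $x_k(\kappa)=0$ exactly for $k=h+1$.

Join the two networks and add two nodes, each with one row of two equal weights.

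- The node $\mathsf{lo}$ averages $s_a$ and $\kappa$, and starts at $1$.
- The node $\mathsf{hi}$ averages $s$ and $\mathbf 0$, and starts at $0$.

Embed with $c=\lambda=1/4$, so $q=3/4$. By Lemma 1, $L_k(\mathsf{lo})\le L_k(\mathsf{hi})$ for all $k$. Equality holds exactly if $k=0$, or if $k=h+2$ and the instance is positive. On all nodes, $U_k=c+(1-c)q^k$.

**The end component.** Let $H=h+4$, $R=H^r$ and $\mu=1/(4R)$. Add three states.

- The Minimizer state $u$ chooses between $u'$ and $w$.
- The Maximizer state $u'$ chooses between $u$ and $\mathsf{hi}$.
- The Maximizer state $w$ either moves to $\mathsf{lo}$, or moves to $u$ with probability $1-\mu$ and to $\mathsf z$ otherwise.

The only EC is $\{u,u'\}$. Its only Maximizer exit leads to $\mathsf{hi}$. Reading negative indices as $0$, induction gives
$$L_k(u')=L_{k-1}(\mathsf{hi}),\qquad L_k(w)=L_{k-1}(\mathsf{lo}),\qquad L_k(u)=L_{k-2}(\mathsf{lo}).$$
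Iteration $k\ge1$ deflates the EC exactly when $L_k(u')\le L_k(w)$. This happens for $k=1$, for $k=h+3$ if the instance is positive, and at no other time.

**Positive instances.** After iteration $h+3$, the upper bound is at most $c+q^{h+3}$ on the nodes and on $u$ and $u'$. After iteration $H=h+4$ it is at most this number on all of $S^?$. Moreover, $L_H\ge c(1-q^{h+2})$ on $S^?$. So
$$\|U_H-L_H\|\le q^{h+2}(q+c)=q^{h+2}\le\varepsilon,$$
and $T_{\rm BVI}(\varepsilon)\le H$.

**Negative instances.** Let $y_k$ be the minimum of $U_k$ over $u$, $u'$ and $w$. The first iteration gives $y_1=U_1(\mathsf{hi})=13/16$. There is no later deflation, so $y_{k+1}\ge(1-\mu)y_k$. Hence $y_k\ge\frac{13}{16}\cdot\frac34>\frac12$ for all $k\le R$. Since $L_k\le1/4$ on $S^?$, we obtain $T_{\rm BVI}(\varepsilon)>R=H^r$.

This proves hardness. The last claim of the theorem follows because P ≠ EXPTIME by the time hierarchy theorem. ∎
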